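# Two sharp thresholds for the filter functions in inexact Newton regularizations

Claude

*Autonomous unpublished manuscript*

**Abstract** We ask which spectral filters can serve as inner schemes of the inexact Newton regularization REGINN. We consider continuous filters that obey standard stability and localization bounds and whose decay below the cut-off is described, up to constants, by a quasi-concave profile φ. Under the tangential cone condition with a small constant, local convergence is guaranteed if and only if φ(t) = O(t). Under range invariance with a small constant, it is guaranteed if and only if φ(t)²/t is integrable at zero. Beyond either threshold we construct injective operators, with arbitrarily small nonlinearity constant, for which the iterates are unbounded although they start arbitrarily close to the solution. In particular, all ν-methods converge locally under the cone condition with a small constant, whereas fractional Tikhonov regularization may fail however small the constant is.

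**Mathematics Subject Classification** 65J20 · 65J22

## 1 Introduction

In the linear theory of ill-posed problems, a look at the filter function tells us whether a method regularizes [3]. Lechleiter and Rieder [12] set out to build a comparable theory for inexact Newton methods. They showed that three mild properties of the inner scheme make the iteration terminate, and they warned that the final iterates might nevertheless be unbounded. To obtain convergence they added a stability property and a monotone decay of the inner error, which they checked method by method. Here we determine, within a large class of filters, how far their convergence theorem extends.

We first fix the setting. Let $F:\mathsf D(F)\subset X\to Y$ be a continuously Fréchet differentiable map between real Hilbert spaces, scaled so that $\|F'\|\le1$. Let $y=F(x^+)$ and $\|y^\delta-y\|\le\delta$. Given $x_n$, the algorithm REGINN [14] forms

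$$A_n=F'(x_n),\qquad b_n=y^\delta-F(x_n),\qquad s_{n,m}=g_m(A_n^*A_n)A_n^*b_n,$$

where $\{g_m\}_{m\ge1}$ is a filter. It then sets

$$x_{n+1}=x_n+s_{n,m_n},\qquad m_n=\min\{m\ge1:\|b_n-A_ns_{n,m}\|<\mu_n\|b_n\|\}.\tag{1.1}$$

It stops at the first index $N(\delta)$ with $\|b_{N(\delta)}\|\le R\delta$. Throughout, the tolerances satisfy $0<\mu_-\le\mu_n\le\mu_+<1$.

Write $E(v,w)=F(v)-F(w)-F'(w)(v-w)$. We study two restrictions on the nonlinearity, both imposed for $v,w$ in an open ball $B_r(x^+)$. The first is the *tangential cone condition* in the form used in [12],

$$\|E(v,w)\|\le L\|F'(w)(v-w)\|.\tag{1.2}$$

The second is *range invariance*,

$$\|(F'(v)-F'(w))u\|\le L\|F'(w)u\|\quad\text{for all }u\in X,\tag{1.3}$$

which implies (1.2) by integration.

The decisive feature of a filter turns out to be its treatment of singular values $\sigma$ far below its cut-off $\tau_m$. Suppose that $\sigma g_m(\sigma^2)$ is comparable to $\varphi(\sigma/\tau_m)/\tau_m$ there; Sect. 2 gives the precise assumptions. For small $L$, large $R$ and a good initial guess we obtain the following classification.

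| Operators | Convergence is guaranteed |
|---|---|
| linear | for every $\varphi$ |
| satisfying (1.3) | if and only if $\int_0^1\varphi(t)^2\,\mathrm dt/t<\infty$ |
| satisfying (1.2) | if and only if $\varphi(t)=O(t)$ |

If the solution is not unique, convergence is understood along subsequences. Established methods lie on both sides of each threshold. The fractional Tikhonov filters of [8, 11] pass the integral test but fail the last test. The damped singular value decomposition [7] fails both.

The closest earlier result is [12, Theorem 3.7], whose monotonicity argument goes back to Hanke [4, 5] and to Hanke, Neubauer and Scherzer [6]. Margotti, Pauleti and Rieder [13] give a unified analysis in Banach spaces that covers gradient-type and iterated Tikhonov schemes. Rieder [14, 15] admits general linear inner schemes, including the ν-methods, but uses source conditions and a stronger restriction on $F$. Jin [10] proves order optimality for four classical filters under (1.3) with $L$ replaced by $K_0\|v-w\|$. Under a condition of the same kind he proves convergence without source conditions for a class of analytic filters with a priori parameters [9]. All of these results give sufficient conditions. We know of no earlier characterization of the convergent filters, and of no convergence proof for inner ν-methods under (1.2) alone.

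Section 2 introduces the filters. Section 3 proves convergence, with a square sum estimate taking the place of monotonicity. Section 4 contains the counterexamples. Two auxiliary proofs are deferred to appendices.

## 2 Filters and their profiles

Let $g_m:\,]0,1]\to\mathbb R$ be continuous. Put

$$h_m(\sigma)=\sigma g_m(\sigma^2),\qquad p_m(\sigma)=1-\sigma h_m(\sigma),$$

with $g_m(0)=h_m(0)=0$ and $p_0=1$. For an operator $T$ with $\|T\|\le1$ and polar decomposition $T=U|T|$, set $G_m(T)=h_m(|T|)U^*$. Then

$$s_{n,m}=G_m(A_n)b_n,\qquad I-TG_m(T)=p_m(|T^*|).$$

We denote the spectral projections of $|T|$ and $|T^*|$ for $[0,a]$ by $P_a(T)$ and $Q_a(T)$, respectively.

A *profile* is a nondecreasing function $\varphi:\,]0,\infty[\,\to\,]0,1]$ such that $\varphi(1)=1$ and $\varphi(t)/t$ is nonincreasing. Every profile is continuous and satisfies

$$\varphi(at)\ge\min\{a,1\}\varphi(t),\qquad a,t>0.\tag{2.1}$$

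**Definition 2.1** The filter is *admissible with profile* $\varphi$ if there are positive numbers $\tau_m\to0$ and a constant $C_g$ such that

$$|h_m(\sigma)|\le C_g\frac{\varphi(\sigma/\tau_m)}{\max\{\sigma,\tau_m\}},\qquad 0<\sigma\le1,\tag{2.2}$$

and if for every $\eta>0$ there is a $K\ge1$ with

$$|p_{m-1}(\sigma)|\le\eta\quad\text{whenever }m\ge1\text{ and }K\tau_m<\sigma\le1.\tag{2.3}$$

The profile is *exact* if, for some $c_g>0$, also

$$h_m(\sigma)\ge c_g\,\varphi(\sigma/\tau_m)/\tau_m,\qquad 0<\sigma\le\min\{1,c_g\tau_m\}.\tag{2.4}$$

For an admissible filter, $p_m\to0$ pointwise on $]0,1]$, and

$$|h_m|\le C_g/\tau_m,\qquad |1-p_m(\sigma)|\le C_g\min\{1,\sigma/\tau_m\}.\tag{2.5}$$

The following iterative methods are admissible with $\varphi(t)=\min\{t,1\}$.

- **Landweber iteration.** Here $p_m(\sigma)=(1-\omega\sigma^2)^m$ with $0<\omega\le1$, and $\tau_m=m^{-1/2}$.
- **The ν-methods** [1], for every $\nu>0$, with $\tau_m=1/m$. They satisfy $|p_m|\le1$ and $\sigma^{2\nu}|p_m(\sigma)|\le C_\nu m^{-2\nu}$ on $[0,1]$, see [3, Sect. 6.3]. Markov's inequality gives $|g_m|\le2m^2$.

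Further examples have the form $\sigma h_m(\sigma)=H(\sigma/\tau_m)$, where $\tau_m\to0$ and $\sup_m\tau_m/\tau_{m+1}<\infty$. Then (2.3) follows from $H(t)\to1$ as $t\to\infty$. In each of the following cases the profile is exact.

- **Tikhonov and Showalter regularization.** Here $H(t)=t^2/(1+t^2)$ and $H(t)=1-\mathrm e^{-t^2}$, with $\varphi(t)=\min\{t,1\}$.
- **Fractional Tikhonov regularization.** For $0<\beta<1$, the versions of [11] and [8] are $H(t)=(t^2/(1+t^2))^{(1+\beta)/2}$ and $H(t)=t^{1+\beta}/(1+t^{1+\beta})$. Both have $\varphi(t)=\min\{t^\beta,1\}$.
- **Damped singular value decomposition.** Here $H(t)=t/(1+t)$ and $\varphi\equiv1$.
- **An arbitrary profile** $\varphi$ is realized by $H(t)=\min\{t,1\}\varphi(t)$.

From now on $K$ is the constant of (2.3) for $\eta=\mu_-/2$, and

$$c_0=\frac{\mu_-}{2(1+C_g)},\qquad\Lambda=\frac{1+\mu_+}2,\qquad\theta=\sqrt\Lambda .$$

The inner iteration reaches the index $m$ only if a fixed part of its right hand side lies below $K\tau_m$.

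**Lemma 2.2** *If $\|p_{m-1}(|T^*|)b\|\ge\mu_-\|b\|$, then $\|Q_{K\tau_m}(T)b\|\ge c_0\|b\|$.*

*Proof* By (2.3) and (2.5), $\mu_-\|b\|\le(1+C_g)\|Q_{K\tau_m}(T)b\|+\mu_-\|b\|/2$. □

## 3 Local convergence

**Theorem 3.1** *Let the filter be admissible with profile $\varphi$, and assume one of the following:*

(a) *$\varphi(t)=O(t)$ as $t\to0$, and (1.2) holds in $B_r(x^+)\subset\mathsf D(F)$;*

(b) *$\int_0^1\varphi(t)^2\,\mathrm dt/t<\infty$, and (1.3) holds in $B_r(x^+)\subset\mathsf D(F)$.*

*There are $\gamma_0>0$ and $C_*\ge1$, depending only on the filter, its profile and $\mu_\pm$, with the following property. If $L+1/R\le\gamma_0$ and $\|x^+-x_0\|<r/(2C_*)$, then REGINN is well defined and terminates for every $\delta>0$. Moreover,*

$$\|x^+-x_n\|\le C_*\|x^+-x_0\|,\qquad\|b_n\|\le\Lambda^n\|b_0\|,\qquad n\le N(\delta).\tag{3.1}$$

*For any data with noise levels $\delta_i\to0$, the final iterates have a subsequence that converges in norm to a solution of $F(x)=y$ in $B_r(x^+)$. If $x^+$ is the only such solution, then $x_{N(\delta)}\to x^+$.*

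In this section $A=F'(x^+)$, $e_n=x^+-x_n$, $\rho_n=\|b_n\|$ and $\gamma=L+1/R$. We assume that $\gamma\le1/4$ is sufficiently small. Constants $C$ depend only on the filter, its profile and $\mu_\pm$.

### 3.1 Single steps

We relax (1.1) so that it survives passage to the limit. A *run* consists of points $x_0,\dots,x_N\in B_{r/2}(x^+)$ and indices $m_0,\dots,m_N\ge1$ such that, for $n\le N$,

$$\rho_n>0,\quad\rho_n\ge R\delta,\quad\|p_{m_n}(|A_n^*|)b_n\|\le\mu_+\rho_n,\quad\|p_{m_n-1}(|A_n^*|)b_n\|\ge\mu_-\rho_n,\tag{3.2}$$

and $x_{n+1}=x_n+s_n$ with $s_n=G_{m_n}(A_n)b_n$. We allow $\delta=0$, and we do not require $x_{N+1}$ to lie in the ball. Put

$$t_n=\tau_{m_n},\qquad\varepsilon_n=\rho_n/t_n,\qquad S=S_N=\Big(\sum_{n=0}^N\varepsilon_n^2\Big)^{1/2}.$$

**Lemma 3.2** *Every run satisfies $\rho_{n+1}\le\Lambda\rho_n$ for $n<N$. For $n\le N$ and $u\in X$,*

$$\|b_n-A_ne_n\|\le4\gamma\rho_n,\qquad\|b_n-Ae_n\|\le4\gamma\rho_n,\tag{3.3}$$

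$$\|s_n\|\le C_g\varepsilon_n,\qquad\varepsilon_n\le C\|e_n\|,\tag{3.4}$$

$$\|(A_n-A)u\|\le4L\big(\|Au\|+4\rho_n\|u\|/r\big).\tag{3.5}$$

*Proof* The decay of the residuals follows from

$$b_{n+1}=p_{m_n}(|A_n^*|)b_n-E(x_{n+1},x_n),\qquad\|E(x_{n+1},x_n)\|\le LC_g\rho_n.\tag{3.6}$$

Condition (1.2) gives $\|E(v,w)\|\le2L\|F(v)-F(w)\|$. Since $\|y-F(x_n)\|\le2\rho_n$ and $\delta\le\rho_n/R$, we get (3.3).

The first bound in (3.4) comes from (2.5). The second follows from Lemma 2.2 and (3.3), which yield $c_0\rho_n\le Kt_n\|e_n\|+4\gamma\rho_n$.

For (3.5) we may assume $\|u\|=r/2$. Then

$$(A_n-A)u=E(x_n+u,x^+)-E(x_n,x^+)-E(x_n+u,x_n).$$

The right hand side has norm at most $L(2\|Au\|+2\|Ae_n\|+\|(A_n-A)u\|)$. It remains to use $\|Ae_n\|\le2\rho_n$. □

### 3.2 A square sum estimate

Our aim is to bound $S$ by the initial error. Call $n\le N$ a *record* if

$$t_n\le\theta^{n-j}t_j\quad\text{for all }j\le n,$$

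and let $\mathcal R$ be the set of records. It contains $0$. If $k$ is the last record not exceeding $n$, then $t_n\ge\theta^{n-k}t_k$, and hence $\varepsilon_n\le\theta^{n-k}\varepsilon_k$. Therefore

$$S^2\le C\sum_{n\in\mathcal R}\varepsilon_n^2.\tag{3.7}$$

For $n\in\mathcal R$ define the seminorm $[x]_n=\|AP_{2Kt_n}(A)x\|/t_n$. The numbers $t_n$ decrease at least geometrically along $\mathcal R$, so the spectral theorem gives

$$\sum_{n\in\mathcal R}[x]_n^2\le C\|x\|^2.\tag{3.8}$$

Let $M=4^d$, where $d\in\mathbb N$ will be chosen later. Constants that may depend on $M$ are written $C_M$. For $n\in\mathcal R$ let $k(n)$ be the first index with $t_{k(n)}\le Mt_n$. The definition of a record implies

$$0\le n-k(n)\le J:=\lfloor\log M/\log(1/\theta)\rfloor.$$

To compare spectral subspaces between the steps $k(n)$ and $n$ we use a relative variant of Wedin's perturbation bound [16]. It is proved in Appendix A.

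**Lemma 3.3** *Let $0<a<a'$, and suppose that*

$$\|(\widetilde T-T)u\|\le\vartheta\big(\min\{\|Tu\|,\|\widetilde Tu\|\}+a\|u\|\big)\quad\text{for all }u\in X.$$

*Then $\|Q_a(\widetilde T)(I-Q_{a'}(T))\|\le2\vartheta a'/(a'-a)$.*

**Lemma 3.4** *If $\gamma$ is sufficiently small in terms of $M$, then*

$$S\le C\|e_0\|+CV+C_M\gamma S,\qquad\text{where}\quad V^2=\sum_{n\in\mathcal R}\Big(\sum_{j<k(n)}[s_j]_n\Big)^2.\tag{3.9}$$

*Proof* Fix $n\in\mathcal R$ and write $k=k(n)$. For $k\le j\le n$, Lemma 3.2 gives

$$\rho_j\le\rho_k\le M\varepsilon_kt_n\le CMrt_n.$$

By (3.5), $\|(A_j-A)u\|\le CML(\|Au\|+t_n\|u\|)$. If $CML\le1/2$, it follows that

$$\|Au\|+t_n\|u\|\le2(\|A_ju\|+t_n\|u\|).$$

Thus Lemma 3.3 applies to any two of $A,A_k,\dots,A_n$, with $\vartheta=C_ML$ and any $a\ge t_n$.

Define

$$a_j=Kt_n\Big(1+\frac{n-j}{J+1}\Big),\qquad k-1\le j\le n.$$

These numbers lie in $[Kt_n,2Kt_n]$. Let $\pi_j=\|Q_{a_j}(A_j)b_j\|$ for $k\le j\le n$. Since $n$ is a record, (2.5) gives $|p_{m_j}|\le1+2C_gK\theta^{n-j}$ on $[0,a_j]$. By (3.6) and Lemma 3.3,

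$$\pi_{j+1}\le(1+2C_gK\theta^{n-j})\pi_j+C_ML\rho_k,\qquad k\le j<n.$$

The product of the factors in parentheses is bounded independently of $M$. Lemma 2.2 therefore yields

$$c_0\rho_n\le\pi_n\le C\pi_k+C_ML\rho_k.$$

Another application of Lemma 3.3, followed by (3.3), gives

$$\pi_k\le\|Q_{a_{k-1}}(A)b_k\|+C_ML\rho_k\le t_n[e_k]_n+C_M\gamma\rho_k.$$

Dividing by $t_n$, we obtain

$$\varepsilon_n\le C[e_{k(n)}]_n+C_M\gamma\,\varepsilon_{k(n)}.$$

Insert $e_k=e_0-\sum_{j<k}s_j$ and take the $\ell^2$-norm over $\mathcal R$. Each index occurs as $k(n)$ at most $J+1$ times. Hence (3.7) and (3.8) imply (3.9). □

So far the profile has played no role. It enters through $V$, which measures what the steps deposit far below their own cut-offs.

**Lemma 3.5** *Assume* (a) *or* (b) *of Theorem 3.1, and let $\gamma$ be sufficiently small. Then every run satisfies*

$$S\le C_1\big(\|e_0\|+S^2/r\big),\tag{3.10}$$

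$$\|x_l-x_k\|^2\le C\sum_{j=k}^{l-1}\varepsilon_j^2,\qquad0\le k<l\le N,\tag{3.11}$$

*where $C_1$ depends only on the filter, its profile and $\mu_\pm$.*

*Proof* Besides (3.11), we prove

$$V\le\eta_MS+CS^2/r,\tag{3.12}$$

where $\eta_M\to0$ as $M\to\infty$, uniformly over all runs. Then (3.10) follows from (3.9) by choosing first $M$ large and then $\gamma$ small.

*Case* (a). Here $|g_m|\le C\tau_m^{-2}$. Thus $s_j=A_j^*v_j$ with $\|v_j\|\le C\rho_j/t_j^2$. By (3.5),

$$|\langle s_j,u\rangle|\le C\|v_j\|\big(\|Au\|^2+\rho_j^2\|u\|^2/r^2\big)^{1/2}.$$

As in Douglas' factorization lemma [2], we apply the Riesz theorem on the closure of $\{(Au,\rho_ju/r):u\in X\}$. This gives

$$s_j=A^*w_j+\widetilde s_j,\qquad\|w_j\|\le C\varepsilon_j/t_j,\qquad\|\widetilde s_j\|\le C\varepsilon_j^2/r.$$

For $j<k(n)$ we have $t_n/t_j\le\min\{M^{-1},\theta^{n-j}\}$, so

$$[A^*w_j]_n\le4K^2t_n\|w_j\|\le CM^{-1/2}\theta^{(n-j)/2}\varepsilon_j.$$

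By Young's convolution inequality, these terms contribute at most $CM^{-1/2}S$ to $V$. By Minkowski's inequality and (3.8), the $\widetilde s_j$ contribute at most $C\sum_j\|\widetilde s_j\|\le CS^2/r$. This proves (3.12).

For (3.11) we adapt an argument of [6]. For $j<l$, (1.2) gives $\|A_j(x_l-x_j)\|\le2(\rho_j+\rho_l)\le4\rho_j$. Therefore

$$\|x_l-x_k\|^2=\sum_{j=k}^{l-1}\big(2\langle s_j,x_l-x_j\rangle-\|s_j\|^2\big)\le8\sum_{j=k}^{l-1}\|v_j\|\rho_j\le C\sum_{j=k}^{l-1}\varepsilon_j^2.$$

*Case* (b). We use a decomposition of Littlewood–Paley type. For $i\in\mathbb Z$ let $\chi_i$ be the indicator function of $]2^{-i-1},2^{-i}]$. Define $\ell(j)$ by $\chi_{\ell(j)}(t_j)=1$, and write $s_j=\sum_is_j^i$ with $s_j^i=\chi_i(|A_j|)s_j$.

By (1.3), the seminorms $\|A\cdot\|$ and $\|A_j\cdot\|$ agree up to a factor $2$. Also $s_j^i=A_j^*v$ for some $v$ with $\|v\|\le2^{i+1}\|s_j^i\|$. Hence

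$$\|As_j^i\|\le2^{1-i}\|s_j^i\|,\qquad\|P_a(A)s_j^i\|\le2^{i+2}a\|s_j^i\|\quad(a\ge0).$$

In particular $s_j^i\perp\mathsf N(A)$, and

$$\|\chi_{i'}(|A|)s_j^i\|\le C2^{-|i-i'|}\|s_j^i\|,\qquad[s_j^i]_n\le C2^{-|i-\ell(n)|}\|s_j^i\|.\tag{3.13}$$

The numbers $\varphi_i=\varphi(2^{-i})\min\{1,2^i\}$ are square summable over $\mathbb Z$ by assumption. By (2.1) and (2.2),

$$\sum_{j:\,\ell(j)=\ell}\|s_j^i\|\le C\varphi_{i-\ell}\,c_{\ell,i},\qquad c_{\ell,i}:=\sum_{j:\,\ell(j)=\ell}\frac{\|\chi_i(|A_j^*|)b_j\|}{t_j}.$$

Minkowski's inequality gives $(\sum_ic_{\ell,i}^2)^{1/2}\le\sum_{\ell(j)=\ell}\varepsilon_j$. The last sum is at most $2/(1-\Lambda)$ times its first term. Consequently $\sum_{\ell,i}c_{\ell,i}^2\le CS^2$.

Set

$$Z_i=\sum_\ell\varphi_{i-\ell}\,c_{\ell,i},\qquad Z_i'=\sum_{\ell\le i-d}\varphi_{i-\ell}\,c_{\ell,i}.$$

The Cauchy–Schwarz inequality yields

$$\sum_iZ_i^2\le CS^2,\qquad\sum_i(Z_i')^2\le CS^2\sum_{i\ge d}\varphi_i^2.$$

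By (3.13) and Young's inequality, $\|\sum_js_j\|^2\le C\sum_iZ_i^2\le CS^2$. The same argument restricted to $k\le j<l$ proves (3.11).

Finally, $j<k(n)$ implies $\ell(j)\le\ell(n)-2d$. Each $i$ then satisfies $i-\ell(j)\ge d$ or $i<\ell(n)-d$. Therefore

$$\sum_{j<k(n)}[s_j]_n\le C\sum_i2^{-|i-\ell(n)|}Z_i'+C\sum_{i<\ell(n)-d}2^{-|i-\ell(n)|}Z_i.$$

At most $C$ records share one value of $\ell(n)$. Young's inequality now gives (3.12) with $\eta_M=C\big(2^{-d}+(\sum_{i\ge d}\varphi_i^2)^{1/2}\big)$. □

### 3.3 Convergence

*Proof of Theorem 3.1* We first show by induction that every run starting at $x_0$ satisfies

$$S_N\le2C_1\|e_0\|.\tag{3.14}$$

Assume this for $N-1$, with $S_{-1}=0$. By (3.11) and (3.4) we get $\|e_N\|\le C_2\|e_0\|$, and then $S_N\le C_3\|e_0\|$. Choose $C_*=\max\{1,C_2,C_1C_3\}$. Then $C_1S_N/r\le1/2$, and (3.10) gives (3.14). The same estimates now yield

$$\|e_{N+1}\|\le C_*\|e_0\|<r/2.$$

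Next let $x_n\in B_{r/2}(x^+)$ and $\rho_n>R\delta$. These two facts suffice for (3.3). The norms of the inner residuals therefore tend to

$$\|Q_0(A_n)b_n\|\le4\gamma\rho_n<\mu_-\rho_n,$$

so $m_n$ exists and (3.2) holds. Hence REGINN produces runs until it stops. This proves (3.1) and termination.

Now let $\delta_i\to0$, and denote the corresponding iterates by $x_n^i$. As in [5, 12], we compare them with iterates for exact data. In both cases $\varphi(0+)=0$, so $h_m$ is a uniform limit of odd polynomials on $[0,1]$. Thus $T\mapsto G_m(T)$ is continuous in the operator norm.

Suppose that $N(\delta_i)\ge n$ and $x_n^i\to x_n$ along a subsequence. This is true for $n=0$. If $F(x_n)=y$, put $x^*=x_n$ and stop. Otherwise $\rho_n^i$ has a positive limit, and $N(\delta_i)>n$ for large $i$. By (3.4), the cut-offs $t_n^i$ stay away from zero, so the indices $m_n^i$ are bounded. Along a further subsequence they are constant. Then $x_{n+1}^i$ converges, and (3.2) holds in the limit with $\delta=0$.

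If this procedure never stops, pass to the diagonal subsequence. Every initial segment of $\{x_n\}$ is a run for exact data. By (3.14) and (3.11), $\{x_n\}$ is a Cauchy sequence. Its limit $x^*$ solves $F(x)=y$ because the residuals tend to zero.

In either case $\|x^*-x^+\|<r/2$. Given $0<\eta<r/(4C_*)$, there is an $n$ such that $N(\delta_i)\ge n$ and $\|x_n^i-x^*\|<\eta$ for all large $i$ in the subsequence. Apply (3.1) in the ball $B_{r/2}(x^*)$ with initial guess $x_n^i$. This gives $\|x^i_{N(\delta_i)}-x^*\|\le C_*\eta$, so the subsequence converges. The assertion under uniqueness follows. □

For linear problems no restriction on the profile is needed. The proof is in Appendix B.

**Proposition 3.6** *Let $F$ be linear on $X$, let the filter be admissible with any profile, and let $R$ be sufficiently large. For every $x_0$, REGINN terminates, and $x_{N(\delta)}$ converges as $\delta\to0$ to the solution nearest to $x_0$.*

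## 4 Unbounded iterates

We now show that neither condition on the profile in Theorem 3.1 can be weakened.

**Theorem 4.1** *Let the filter be admissible with exact profile $\varphi$. Fix tolerances $\{\mu_n\}\subset[\mu_-,\mu_+]$ and any $L>0$. Assume one of the following:*

(a) *$\varphi(t)/t$ is unbounded;*

(b) *$\int_0^1\varphi(t)^2\,\mathrm dt/t=\infty$.*

*Then there is an injective, continuously Fréchet differentiable map $F:\ell^2\to\ell^2$ with $F(0)=0$ and the following properties.*

1. *Every $F'(x)$ is compact and injective, has dense range, and has norm at most $1$.*
2. *In case* (a), *condition (1.2) holds in every ball of radius $1$. In case* (b), *conditions (1.3) and (1.2) hold on the whole space.*
3. *There are initial guesses arbitrarily close to $x^+=0$ such that REGINN with data $y^\delta=0$ terminates for all $R,\delta>0$, but, for every $R$,*

$$\limsup_{\delta\to0}\|x_{N(\delta)}\|=\infty.$$

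The initial error will have many small components. While the iteration removes them, the linearization error keeps pushing the iterates in directions $z_l$ with much smaller singular values. The initial components add up in squares, whereas the displacements add up linearly.

In this section $\gamma\in\,]0,1/8]$ is a parameter, chosen sufficiently small in terms of the filter, $\mu_\pm$ and $L$. Put $\gamma_l=2^{-l}\gamma$ for $l\ge1$. Let $\kappa=\gamma$ in case (a) and $\kappa=0$ in case (b). Fix $a\in\,]0,1/4]$.

### 4.1 The operator

**Lemma 4.2** *For each $l\ge1$ there are a finite set $I_l$ and positive numbers $\omega_l$ and $\sigma_i,\xi_i$ $(i\in I_l)$ such that the products $\beta_i=\sigma_i\xi_i$ form a geometric progression with ratio $2$, and*

$$\sum_{i\in I_l}\xi_i^2\le a^24^{-l},\qquad\sigma_i\le\xi_i/l,\qquad\omega_l\le\gamma_l\beta_i/l,\tag{4.1}$$

$$\gamma_l\sum_{i\in I_l}\xi_i\,\varphi\big(\omega_l/\sigma_i+\kappa\gamma_l\xi_i\big)\ge l.\tag{4.2}$$

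*Proof* In case (a) take $k$ indices, each with $\xi_i=a2^{-l}/\sqrt k$, and put $t=\kappa\gamma_l\xi_i$. The left hand side of (4.2) is at least $\kappa\gamma_l^2a^24^{-l}\varphi(t)/t$, which tends to infinity with $k$. Fix $k$ large. Then choose a sufficiently small geometric progression for the $\sigma_i$, and finally a sufficiently small $\omega_l$.

In case (b), too, $\varphi(t)/t\to\infty$ as $t\to0$. Hence there are numbers $\vartheta_j\downarrow0$ with $\varphi(\vartheta_j)=2^j\vartheta_j$. Since $\varphi(t)\le2^{j+1}t$ for $t\ge\vartheta_{j+1}$,

$$\int_{\vartheta_{j+1}}^{\vartheta_j}\varphi(t)^2\,\frac{\mathrm dt}t\le2\varphi(\vartheta_j)^2.$$

Thus $\sum_j\varphi(\vartheta_j)^2=\infty$, and all terms of this series are at most $1$.

Let $Z_0=l2^l/(a\gamma_l)$. Choose a set $I_l$ of consecutive integers $j$, all with $2^j\ge2Z_0^2$, such that

$$Z:=\Big(\sum_{j\in I_l}\varphi(\vartheta_j)^2\Big)^{1/2}\in[Z_0,2Z_0].$$

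Set $\xi_j=a2^{-l}\varphi(\vartheta_j)/Z$ and $\sigma_j=\omega_l/\vartheta_j$. Then $\beta_j=\omega_la2^{j-l}/Z\ge l\omega_l/\gamma_l$. The left hand side of (4.2) equals $\gamma_la2^{-l}Z\ge l$. A sufficiently small $\omega_l$ gives $\sigma_j\le\xi_j/l$. □

Regard the sets $I_l$ as disjoint, and label an orthonormal basis of $\ell^2$ as $\{\psi_i:i\in\bigcup_lI_l\}\cup\{z_l:l\ge1\}$. Define

$$A\psi_i=\sigma_i\psi_i,\qquad Az_l=\omega_lz_l,\qquad x_0=\sum_i\xi_i\psi_i.$$

Then $A$ is compact and injective, $\|A\|\le a$, and $\|x_0\|\le a$.

We need a differentiable substitute for $\|Ax\|$. Enumerate the whole basis by $j\ge1$, with eigenvalues $\lambda_j$ and coordinates $x^j$. Put $d_j=2^{-j}\lambda_j$ and

$$T(x)=\Big(\lambda_j\big(\sqrt{(x^j)^2+d_j^2}-d_j\big)\Big)_j,\qquad q(x)=\|T(x)\|.$$

Since $\lambda_j\to0$, the derivatives of the finite sections of $T$ converge uniformly in the operator norm. Thus $T$ is of class $C^1$. It vanishes only at $0$, and $T'(0)=0$. Consequently $q$ is of class $C^1$ on the whole space, with $q'(0)=0$. Comparing coordinates gives

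$$q(x)\le\|Ax\|,\qquad|q(v)-q(w)|\le\|A(v-w)\|,\qquad q(x)\ge\|AP_t(A)x\|-t^2\tag{4.3}$$

for all $t>0$.

Next define the $C^1$-map

$$W(x)=\sum_{l\ge1}\gamma_l\big(\tanh(\kappa\langle x,z_l\rangle)-2\big)z_l.$$

Its derivative is compact, diagonal and nonnegative. Moreover,

$$\|W(x)\|\le2\gamma,\qquad\|W'(x)\|\le\gamma,\qquad\|W'(x)x\|\le\gamma.$$

We construct the iterates first and $F$ afterwards. Given $x_n\ne0$, put

$$q_n=q(x_n),\quad r_n=\|Ax_n\|,\quad b_n=-Ax_n-q_nW(x_n),\quad A_n=A+q_nW'(x_n),\tag{4.4}$$

and compute $m_n$ and $x_{n+1}$ from (1.1). Again we write $t_n=\tau_{m_n}$.

**Lemma 4.3** *This recursion is well defined, and for all $n$,*

$$0<r_{n+1}\le\Lambda r_n,\qquad\|AP_{Kt_n}(A)x_n\|\ge c_0r_n/2.\tag{4.5}$$

*Proof* Inductively, $0<r_n\le a^2$. Then $A_n$ is diagonal, $A_n\ge A$ and $\|A_n\|\le1$. Also $\|b_n+Ax_n\|\le2\gamma r_n$, so $b_n\ne0$. Since $A_n$ has dense range, $m_n$ exists.

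We have $b_n=-A_nx_n+\eta_n$ with $\|\eta_n\|\le3\gamma r_n$. Hence

$$Ax_{n+1}=p_{m_n}(A_n)Ax_n+Ah_{m_n}(A_n)\eta_n,$$

which gives $r_{n+1}\le(\mu_++(4+5C_g)\gamma)r_n\le\Lambda r_n$. Furthermore,

$$\langle x_{n+1},\psi_i\rangle=\xi_i\prod_{j\le n}p_{m_j}(\sigma_i).\tag{4.6}$$

By (2.5) this is nonzero when $\sigma_i$ is sufficiently small. Thus $x_{n+1}\ne0$.

Finally, $Q_{Kt_n}(A_n)\le P_{Kt_n}(A)$. Lemma 2.2 therefore gives

$$\|AP_{Kt_n}(A)x_n\|\ge\big(c_0(1-2\gamma)-2\gamma\big)r_n\ge c_0r_n/2.\qquad\square$$

The numbers $q_n$ are positive and tend to zero. Between any two neighboring values of the set $\{q_n\}$, let $f$ be the cubic that fixes both endpoints and has derivative zero there. Continue $f$ as a constant beyond $\max_nq_n$, and put $f(0)=0$. Then $f$ is continuous, it is of class $C^1$ on $]0,\infty[$, and

$$f(q_n)=q_n,\qquad f'(q_n)=0,\qquad0\le f'\le2,\qquad0\le f\le a^2.$$

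Because $q'(0)=0$, the function $\phi=f\circ q$ is of class $C^1$ also at the origin. Our operator is

$$F(x)=Ax+\phi(x)W(x).\tag{4.7}$$

It satisfies $F(0)=0$, $F(x_n)=-b_n$ and $F'(x_n)=A_n$. Thus $\{x_n\}$ is the REGINN sequence for the equation $F(x)=0$.

**Lemma 4.4** *The map (4.7) is injective, satisfies $\|F'\|\le2a$, and has properties 1 and 2 of Theorem 4.1.*

*Proof* Put $D(w)=\phi(w)W'(w)$, which is diagonal and nonnegative. By (4.3),

$$F'(w)u=(A+D(w))u+(\phi'(w)u)W(w),\qquad\|(\phi'(w)u)W(w)\|\le4\gamma\|Au\|.$$

This gives the norm bound. It also shows that $F'(w)=(I+V_w)(A+D(w))$ with $\|V_w\|\le1/2$. Property 1 follows, as does

$$\|F'(w)u\|\ge\tfrac12\max\{\|Au\|,\|D(w)u\|\}.$$

If $\kappa=0$, then $D=0$ and

$$\|(F'(v)-F'(w))u\|\le8\gamma\|Au\|\le16\gamma\|F'(w)u\|.$$

This is property 2 in case (b).

In general, for $u=v-w$,

$$F(v)-F(w)=\Big(A+\phi(w)\int_0^1W'(w+su)\,\mathrm ds\Big)u+\big(\phi(v)-\phi(w)\big)W(v).$$

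The last term has norm at most $4\gamma\|Au\|$. Hence $\|F(v)-F(w)\|\ge\|Au\|/2$, and $F$ is injective. The logarithmic derivative of $\tanh'$ is bounded by $2$ in modulus. Comparing the diagonal entries of $W'(w+su)$ and $W'(w)$, we find

$$\|E(v,w)\|\le8\gamma\|Au\|+\big(\mathrm e^{2\kappa\|u\|}-1\big)\|D(w)u\|.$$

For $\|u\|\le2$ this gives (1.2) with the constant $2(8\gamma+\mathrm e^{4\gamma}-1)$, which is at most $L$ for small $\gamma$. □

### 4.2 Divergence

**Lemma 4.5** *The sequence $\{x_n\}$ is unbounded.*

*Proof* Suppose that $\|x_n\|\le B$ for all $n$. The positive constants $c,C$ below may depend on $B$, but not on $l$, $i$ or $n$. By (4.5),

$$r_n/t_n\le C.\tag{4.8}$$

Fix a large $l$ and define

$$\mathcal N=\{n:2r_n\ge\min_{i\in I_l}\beta_i\},\qquad\Gamma_n=\frac{q_n}{t_n}\,\varphi\Big(\frac{\omega_l+\kappa\gamma_lq_n}{t_n}\Big).$$

The set $\mathcal N$ is a finite initial segment of $\mathbb N_0$. We estimate $\sum_{n\in\mathcal N}\Gamma_n$ from both sides.

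*Upper bound.* Let $\zeta_n=\langle x_n,z_l\rangle$. The eigenvalue of $A_n$ on $z_l$ is

$$\alpha_n=\omega_l+\kappa\gamma_lq_n\cosh^{-2}(\kappa\zeta_n)\ge c(\omega_l+\kappa\gamma_lq_n).$$

For $n\in\mathcal N$, (4.1) gives $\alpha_n\le3\gamma_lr_n$. By (4.8), $\alpha_n\le c_gt_n$ once $l$ is large, so (2.4) applies. Also $\langle b_n,z_l\rangle\ge\gamma_lq_n-B\omega_l$. Using (2.1), (2.4) and (2.5), we obtain

$$\zeta_{n+1}-\zeta_n=h_{m_n}(\alpha_n)\langle b_n,z_l\rangle\ge c\gamma_l\Gamma_n-C\omega_l/t_n.$$

The $r_n$ decay geometrically and are at least $\omega_l/2$ on $\mathcal N$. Hence (4.8) gives

$$\sum_{n\in\mathcal N}\omega_l/t_n\le C\sum_{n\in\mathcal N}\omega_l/r_n\le C.$$

Summing the increments and using $|\zeta_n|\le B$, we conclude that

$$\gamma_l\sum_{n\in\mathcal N}\Gamma_n\le C.\tag{4.9}$$

*Lower bound.* Let $i\in I_l$. Since $r_n\to0$, there is a first index $n^*$ with $|\langle x_{n^*},\psi_i\rangle-\xi_i|>\xi_i/2$. For $n<n^*$ we have

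$$\Delta_n:=2r_n/\beta_i\ge1,$$

and in particular $n\in\mathcal N$. By (4.6) and (2.5), step $n<n^*$ changes the coordinate along $\psi_i$ by at most $\frac32C_g\xi_i\sigma_i/t_n$. Together with (4.5), this gives

$$\sum_{n<n^*}\frac{\sigma_i}{t_n}\ge\frac1{3C_g},\qquad\sum_{n<n^*}\Delta_n^{-1/3}\le\frac1{1-\Lambda^{1/3}}.$$

Hence some $n=n(i)<n^*$ satisfies

$$\sigma_i/t_n\ge c\Delta_n^{-1/3}.$$

For this $n$, (4.1) yields

$$\frac{t_n^2}{r_n}\le C\Delta_n^{-1/3}\frac{\sigma_i}{\xi_i}\le\frac Cl.$$

If $l$ is large, (4.3) and (4.5) therefore give $q_n\ge c_0r_n/2-K^2t_n^2\ge c_0r_n/4$. It follows that

$$\frac{q_n}{t_n}\ge c\Delta_n^{2/3}\xi_i,\qquad\frac{\omega_l+\kappa\gamma_lq_n}{t_n}\ge c\Delta_n^{-1/3}\Big(\frac{\omega_l}{\sigma_i}+\kappa\gamma_l\xi_i\Big).$$

By (2.1),

$$\xi_i\,\varphi\big(\omega_l/\sigma_i+\kappa\gamma_l\xi_i\big)\le C\Big(\frac{\beta_i}{2r_{n(i)}}\Big)^{1/3}\Gamma_{n(i)}.$$

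For fixed $n$, the numbers $\beta_i$ with $n(i)=n$ are distinct members of a geometric progression with ratio $2$, and none exceeds $2r_n$. The corresponding factors $(\beta_i/(2r_n))^{1/3}$ thus have a bounded sum. Summing over $i\in I_l$ and using (4.2) and (4.9), we arrive at

$$l\le C\gamma_l\sum_{n\in\mathcal N}\Gamma_n\le C.$$

This is false for large $l$. □

*Proof of Theorem 4.1* Since $|\,\|b_n\|-r_n|\le2\gamma r_n$, the norms $\|b_n\|$ decrease strictly to zero when $\gamma$ is small. Thus REGINN terminates for all $R,\delta>0$, and $N(\delta)=n$ for $\delta=\|b_n\|/R$. Lemma 4.5 gives the asserted divergence from an initial guess of norm at most $a$.

To obtain arbitrarily good initial guesses for one operator, let $F_k$ be the map (4.7) for $a=4^{-k}$, and take the Hilbert direct sum $F=\bigoplus_{k\ge1}F_k$. Since $F_k(0)=0$ and $\|F_k'\|\le2\cdot4^{-k}$, the sum is of class $C^1$ and has compact derivatives. Injectivity and density of the ranges hold componentwise. Property 2 follows by summing squares. An iteration started in the $k$th summand stays there and coincides with the iteration for $F_k$. □

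Combining Theorems 3.1 and 4.1 gives the classification announced in the introduction.

**Corollary 4.6** *Let the filter be admissible with exact profile $\varphi$, and fix $\mu_\pm$. Constants $\gamma_0,C_*$ for which the conclusions of Theorem 3.1 hold for all operators satisfying (1.2) exist if and only if $\varphi(t)=O(t)$. For the operators satisfying (1.3), they exist if and only if $\int_0^1\varphi(t)^2\,\mathrm dt/t<\infty$.*

For $\varphi(t)=t^\beta$ on $]0,1]$ with $0\le\beta\le1$, the first criterion requires $\beta=1$ and the second $\beta>0$. For $\varphi(t)=(1+|\log t|)^{-\beta}$ with $0<\beta\le1$, the second holds exactly when $\beta>1/2$.

*Remark 4.7* The fractional Tikhonov filters satisfy $0<\lambda g_m(\lambda)\le1$ and $g_m(\lambda)\to1/\lambda$, and $G_m(T)$ depends continuously on $T$. They therefore have four of the five properties required in [12], namely (2.1)–(2.3) and (3.12) of that paper. By Theorem 4.1(a), these four do not even imply bounded iterates. With the logarithmic profiles and $\beta\le1/2$, Theorem 4.1(b) gives the same failure when the cone condition holds on the whole space. The explosion that [12] leaves open after its termination theorem thus does occur, even when $L$ is arbitrarily small compared with the tolerances.

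*Remark 4.8* Our thresholds concern the filter. We have not optimized $\gamma_0$ and $C_*$, and for the methods treated in [12] the explicit constants given there are preferable. The counterexamples depend on the filter and on the tolerance sequence. We make no claim of necessity under the stronger conditions in which $L$ is replaced by $K_0\|v-w\|$.

## Appendix A: Proof of Lemma 3.3

Put

$$\alpha=\|Q_a(\widetilde T)(I-Q_{a'}(T))\|,\qquad\alpha'=\|P_a(\widetilde T)(I-P_{a'}(T))\|.$$

A unit vector $v$ in the range of $I-Q_{a'}(T)$ has the form $Tu$, with $u$ in the range of $I-P_{a'}(T)$ and $\|u\|\le1/a'$. From

$$Q_a(\widetilde T)v=\widetilde TP_a(\widetilde T)u+Q_a(\widetilde T)(T-\widetilde T)u$$

we get $\alpha\le(a/a')\alpha'+2\vartheta$.

Likewise, a unit vector $u$ in the range of $I-P_{a'}(T)$ has the form $T^*v$, with $v$ in the range of $I-Q_{a'}(T)$ and $\|v\|\le1/a'$. For a unit vector $w$ in the range of $P_a(\widetilde T)$,

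$$|\langle w,u\rangle|\le|\langle\widetilde Tw,v\rangle|+\|(T-\widetilde T)w\|\,\|v\|\le(a\alpha+2\vartheta a)/a'.$$

Thus $\alpha'\le(a/a')\alpha+2\vartheta$. The two inequalities give $(1-a/a')\max\{\alpha,\alpha'\}\le2\vartheta$. □

## Appendix B: Proof of Proposition 3.6

Let $F=A$, and take $x^+$ to be the solution nearest to $x_0$. Then $e_n\perp\mathsf N(A)$ for all $n$. We use the notation of Sect. 3 with $L=0$ and no restriction to a ball, and we write $P_a=P_a(A)$. The existence of $m_n$, the bound $\rho_{n+1}\le\Lambda\rho_n$ and termination follow as before.

Let $k$ be a record. We have $b_k=\prod_{j<k}p_{m_j}(|A^*|)\,b_0$, and by (2.5) the product is bounded by $C$ on $[0,Kt_k]$. Lemma 2.2 gives

$$c_0\rho_k\le C\big(t_k\|P_{Kt_k}e_0\|+\delta\big).$$

Since $\delta\le\rho_k/R$, it follows for large $R$ that $\varepsilon_k\le C\|P_{Kt_k}e_0\|$.

Now let $1\le n\le N(\delta)$, and let $k$ be the last record before $n$. Put $a=\theta^{n-1-k}t_k$. Then $a\le\theta^{n-1-j}t_j$ for all $j<n$. Hence all partial products of the $p_{m_j}$, $j<n$, are bounded by $C$ on $[0,a]$, and $\sum_{j<n}1/t_j\le C/a$. The recursion

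$$e_{j+1}=p_{m_j}(|A|)e_j-G_{m_j}(A)(y^\delta-y)$$

therefore gives $\|P_ae_n\|\le C(\|P_ae_0\|+\delta/a)$. In addition,

$$\|(I-P_a)e_n\|\le\frac{\rho_n+\delta}a\le\frac{2\rho_{n-1}}a\le2\theta^{n-1-k}\varepsilon_k.$$

Altogether,

$$\|e_n\|\le C\big(\|P_ae_0\|+\theta^{n-1-k}\|P_{Kt_k}e_0\|\big).$$

Here $a\le\theta^{n-1}\max_m\tau_m$ and $t_k\le\theta^k\max_m\tau_m$. Distinguishing $k\ge n/2$ from $k<n/2$, we see that the right hand side tends to zero as $n\to\infty$, uniformly in the data. This proves convergence along any sequence $\delta_i\to0$ with $N(\delta_i)\to\infty$.

If $N(\delta_i)$ is bounded, pass to a subsequence on which it is constant and apply the subsequence construction of Sect. 3.3. Continuity in the operator is not needed, since $A$ is fixed. The construction stops at some index $n$ with $x_n^i\to x^*$, where $x^*$ is a solution in $x_0+\mathsf N(A)^\perp$. Hence $x^*=x^+$. The last estimate, restarted at $x_n^i$, gives $\|x^+-x^i_{N(\delta_i)}\|\le C\|x^+-x_n^i\|\to0$. □
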